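# Above Chance at Every Number of Ways: Sharper Accuracy Bounds for Prototypical Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Cao, Law and Fidler (2020) proved that, for Gaussian classes with a common covariance, a $k$-shot Prototypical Network has binary accuracy at least an explicit moment ratio $\rho_0$. Their $N$-way bound is $1-(N-1)(1-\rho_0)$, which can be below chance or negative. Under the same assumptions, we prove that the $N$-way accuracy is at least
$$\frac1N+\Big(1-\frac1N\Big)\rho^{N/2},$$
where $\rho\ge\rho_0$ is computed from the same moments. This bound exceeds chance unless all class means coincide, and it at least halves the earlier error bound for every $N$ and $k$. A second choice of $\rho$ gives exponentially small error for well-separated classes. The binary bound is attained in a limit, and the exponent $N/2$ is optimal up to a factor of two. The proof couples the queries of all $N$ classes so that one of them is always classified correctly.

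## 1 Introduction

A few-shot classifier must recognize $N$ new classes from $k$ labelled examples of each. Prototypical Networks, or ProtoNets (Snell et al., 2017), average the embedded examples of each class and assign a query to the nearest average. One embedding serves every $N$ and $k$, so a useful guarantee should cover all values of both.

Cao et al. (2020) bounded the accuracy of ProtoNets in terms of $k$ and the inter-class and intra-class covariances. They applied the one-sided Chebyshev inequality to the margin between two classes and then took a union bound over competing classes. Later analyses relax the distributional assumptions or refine the variance, but still use a Chebyshev-type inequality and a union bound (Hou & Sato, 2022; Luthra et al., 2026).

Both steps lose most in the few-shot regime. As the signal weakens, Chebyshev's guarantee tends to zero, although the accuracy tends to one half. The union bound is empty once the binary error reaches $1/(N-1)$, even if that error is known exactly. We replace both steps and make three contributions.

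- We show that ProtoNets are never worse than chance, for any $N$ class means and any common Gaussian covariance. The same argument converts binary accuracy into an $N$-way guarantee, and it covers a wider family of noise laws.
- We show that the moment ratio of Cao et al., even with a smaller denominator, bounds $2R_2-1$, where $R_2$ is the binary accuracy. We also give an explicit bound in terms of the normal distribution function.
- We give examples that limit any further improvement of the exponent and the constants.

## 2 Background

### 2.1 Problem setup

Classes $c_1,\dots,c_N$ are drawn independently from a distribution $\tau$. Each supplies a support set $S_j$ of $k$ independent examples. An independent query $\mathbf x$ comes from one of the $N$ classes, chosen uniformly.

An embedding $\phi$ with values in $\mathbb R^E$ is fixed throughout. The embeddings of class $c$ have mean $\mu_c$ and covariance $\Sigma_c$. The covariance of $\mu_c$ under $\tau$ is $\Sigma$.

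### 2.2 Prototypical Networks

The prototype of the $j$-th class is $p_j=\frac1k\sum_{\mathbf x'\in S_j}\phi(\mathbf x')$. The prediction is the index that minimizes $\|\phi(\mathbf x)-p_j\|^2$. We write $R_N$ for the probability of a correct prediction, over classes, supports and query.

In a binary episode with classes $a,b$ and a query from $a$, the margin is
$$\alpha=\|\phi(\mathbf x)-p_b\|^2-\|\phi(\mathbf x)-p_a\|^2,$$
and $R_2=\Pr(\alpha>0)$.

**Modelling assumptions.** Following Cao et al., we assume that the embeddings of class $c$ have law $\mathcal N(\mu_c,\Sigma_c)$, with the same $\Sigma_c$ for all classes. This matrix may be singular. We take it to be nonzero, so ties have probability zero. The distribution $\tau$ is arbitrary, except that the moment ratios $\rho_0$ and $\rho_1$ below require $\mathbb E\|\mu_c\|^4<\infty$.

**Definitions.** The shot number enters through
$$\kappa=2\Big(1+\frac1k\Big),\qquad \beta=\sqrt{\kappa^2-4}=\frac{2\sqrt{2k+1}}{k},\qquad \gamma=\beta\|\Sigma_c\|,$$
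where $\|\Sigma_c\|$ is the largest eigenvalue. For a pair of classes, put
$$\delta=\mu_a-\mu_b,\qquad D=\|\delta\|^2,\qquad q=\delta^T\Sigma_c\delta,\qquad v=2\kappa q+\beta^2\,\mathrm{Tr}(\Sigma_c^2).$$
Since $\mathbb E[\delta\delta^T]=2\Sigma$, we have $\mathbb E D=2\,\mathrm{Tr}(\Sigma)$ and $\mathbb Eq=2\,\mathrm{Tr}(\Sigma\Sigma_c)$. The standard normal distribution function is $\Phi$.

### 2.3 The bound of Cao, Law and Fidler

In this notation, Theorem 3 of Cao et al. and its multiclass extension state that
$$R_N\ge 1-(N-1)(1-\rho_0),\qquad \rho_0=\frac{4\,\mathrm{Tr}(\Sigma)^2}{2\kappa^2\,\mathrm{Tr}(\Sigma_c^2)+8\kappa\,\mathrm{Tr}(\Sigma\Sigma_c)+\mathbb E[D^2]}.\tag{1}$$

## 3 Proposed bounds

We first reduce $N$ ways to two, and then study how the binary accuracy depends on $k$. The auxiliary results are proved in the appendix.

### 3.1 Relating $N$-way accuracy to binary accuracy

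This subsection needs less than normality. Call the noise $\phi(\mathbf x)-\mu_c$ *box-unimodal* if its law is the same for all classes and, in some fixed orthonormal basis, is a mixture of uniform laws on boxes $\prod_l[-G_l,G_l]$. Some sides of a box may have length zero, but not all.

**Remark.** Gaussian noise is box-unimodal in the eigenbasis of $\Sigma_c$. If the eigenvalues are $\lambda_l$, take $G_l=\sqrt{\lambda_l}\,\|g_l\|$ with independent standard Gaussian vectors $g_l\in\mathbb R^3$. This works because each coordinate of a uniform point on the unit sphere of $\mathbb R^3$ is uniform on $[-1,1]$. Gaussian scale mixtures, such as multivariate Student laws, are therefore also box-unimodal.

The idea is to generate the queries by rounding all class means to one random grid. Each class mean is then at least as close to its own query as to any other query, in every coordinate.

**Lemma 1.** *Suppose the noise is box-unimodal, and fix class means $\mu_1,\dots,\mu_N$. There is a random $N\times N$ matrix $Q$ with the following properties.*

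1. *Row $i$ has the joint law of the squared distances from a query of class $i$ to the $N$ prototypes.*
2. *Almost surely, $Q_{ij}\ge Q_{jj}$ for all $i,j$, and the diagonal entries are distinct.*

*Consequently, for a uniformly chosen query class and each $m\le N$, the correct prototype is among the $m$ nearest with probability at least $m/N$.*

For independently drawn classes, the coupling gives a quantitative statement.

**Lemma 2.** *If the noise is box-unimodal, then $R_2\ge\frac12$, and for every $N\ge2$,*
$$R_N\ge\frac1N+\Big(1-\frac1N\Big)(2R_2-1)^{N/2}.$$

### 3.2 Relating $k$ to the advantage over chance

We now return to Gaussian classes. The following elementary estimate takes the place of Chebyshev's inequality.

**Proposition 1.** *For $y\ge0$, we have $2\Phi(y)-1\ge y^2/(y^2+\frac12)$.*

It applies because the margin is a nonnegative signal plus conditionally Gaussian noise.

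**Lemma 3.** *Given the classes $a,b$, the margin has the law of $J+\sqrt W Z$, where $J\ge0$, $W>0$ and $Z\sim\mathcal N(0,1)$ are independent, and*
$$\mathbb EJ=D,\qquad \mathrm{Var}(J)=2\beta q,\qquad \mathbb EW=2(\kappa-\beta)q+\beta^2\,\mathrm{Tr}(\Sigma_c^2).$$
*In particular, $\mathrm{Var}(\alpha\mid a,b)=v$.*

The explicit laws of $J$ and $W$ also give a tail bound.

**Lemma 4.** *For every pair of classes,*
$$\Pr(\alpha>0\mid a,b)\ge\Phi(z),\qquad z=\frac{D}{\sqrt{v+\gamma D+2\gamma^2}}.$$

These results combine into the main theorem.

**Theorem 5.** *Under the modelling assumptions of Section 2.2, define*
$$\rho_1=\frac{4\,\mathrm{Tr}(\Sigma)^2}{\frac12\beta^2\,\mathrm{Tr}(\Sigma_c^2)+2(\kappa+\beta)\,\mathrm{Tr}(\Sigma\Sigma_c)+\mathbb E[D^2]},\qquad \rho_2=\mathbb E_{a,b}\big[2\Phi(z)-1\big].$$
*For every $N\ge2$, every $k\ge1$, and each $\rho\in\{\rho_1,\rho_2\}$,*
$$R_N\ge\frac1N+\Big(1-\frac1N\Big)\rho^{N/2}.\tag{2}$$

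*Proof.* By Lemma 2, it suffices to show $2R_2-1\ge\rho$. For $\rho_2$, average Lemma 4 over $a,b$.

For $\rho_1$, apply Lemma 3, Proposition 1 and the Cauchy–Schwarz inequality in turn. With expectations taken over the classes as well as $J$ and $W$,
$$2R_2-1=\mathbb E\Big[2\Phi\Big(\frac J{\sqrt W}\Big)-1\Big]\ge\mathbb E\Big[\frac{J^2}{J^2+W/2}\Big]\ge\frac{(\mathbb EJ)^2}{\mathbb E[J^2+W/2]}.\tag{3}$$
The numerator is $4\,\mathrm{Tr}(\Sigma)^2$. By Lemma 3, the denominator is
$$\mathbb E[D^2]+(\kappa+\beta)\,\mathbb Eq+\tfrac12\beta^2\,\mathrm{Tr}(\Sigma_c^2),$$
which is the denominator of $\rho_1$. ∎

We note four consequences.

1. **The guarantee is always informative.** If $\Sigma\ne0$, then $\rho_1>0$, so (2) is strictly above $1/N$ for all $N$ and $k$.

2. **The error bound is at least halved.** Since $\beta<\kappa$, we have $\rho_1\ge\rho_0$. Bernoulli's inequality then gives
$$1-R_N\le\Big(1-\frac1N\Big)\big(1-\rho_1^{N/2}\big)\le\tfrac12(N-1)(1-\rho_0).$$
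Moreover, (3) shows that $\rho_1\ge(\mathbb E\alpha)^2/\mathbb E[\alpha^2]$. The same halving therefore holds against the one-sided Chebyshev inequality with the exact variance.

3. **The many-shot limit is correct.** The coefficient of $\mathrm{Tr}(\Sigma_c^2)$ tends to $8$ in $\rho_0$, whereas in $\rho_1$ it is $4/k+2/k^2$. As $k\to\infty$, the margin of a pair converges in law to $\mathcal N(D,4q)$. Hence $\rho_2$ and $2R_2-1$ have the same limit.

4. **Small errors need few additional shots.** Let $z_0>0$, and consider a pair with $D>0$ and $D^2\ge16z_0^2q$. Using $\kappa\le4$ and $\beta^2\le12/k$, we get $z\ge z_0$ whenever
$$k\ge\max\Big\{\frac{144\,z_0^2\,\mathrm{Tr}(\Sigma_c^2)}{D^2},\ \frac{192\,z_0^4\,\|\Sigma_c\|^2}{D^2}\Big\}.$$
Taking $z_0^2=2\log(1/\varepsilon)$ gives pairwise error at most $\varepsilon$, with a shot number polylogarithmic in $1/\varepsilon$.

## 4 Examples and sharpness

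### 4.1 The improvement is large at common shot numbers

Take $E=64$, $\Sigma_c=I$ and $\mu_c\sim\mathcal N(0,I/4)$. Then $\mathrm{Tr}(\Sigma)=\mathrm{Tr}(\Sigma\Sigma_c)=16$, $\mathrm{Tr}(\Sigma_c^2)=64$ and $\mathbb E[D^2]=1056$.

Table 1 evaluates the moment bounds for this example. It includes a stronger baseline than (1): Chebyshev's inequality with the exact variance, followed by Jensen's inequality $R_N\ge R_2^{N-1}$.

| Ways | Shots | Bound (1) | Exact variance and Jensen | Bound (2) with $\rho_1$ |
|---|---|---|---|---|
| 2 | 1 | 0.28 | 0.49 | **0.80** |
| 2 | 5 | 0.48 | 0.77 | **0.91** |
| 2 | 10 | 0.52 | 0.81 | **0.93** |
| 5 | 1 | negative | 0.05 | **0.43** |
| 5 | 5 | negative | 0.35 | **0.70** |
| 5 | 10 | negative | 0.44 | **0.75** |

*Table 1: Guaranteed accuracy, computed from the formulas and rounded down.*

### 4.2 The exponent and constants are nearly optimal

**Proposition 2.**

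*(a) For every $k$ and every integer $m\ge2$, there is a sequence of instances along which $\rho_1$ and $2R_2-1$ both tend to $1-1/m$. Thus (2) is attained in the limit for $N=2$. For each fixed $N$, the limiting error and the limiting error bound from (2) are both $(N-1)/(2m)+O(m^{-2})$.*

*(b) If $N/2$ is replaced by $\theta N$, then (2) becomes false for $\rho_2$ when $\theta<1/4$, and for $\rho_1$ when $\theta\le1/5$.*

*(c) For every $k$, the coefficient $\frac12\beta^2$ in $\rho_1$ cannot be lowered to $0.47\beta^2$.*

*(d) For every $k$, the term $2\gamma^2$ in Lemma 4 cannot be replaced by $\theta\gamma^2$ with $\theta<2$.*

## 5 Related work

**Accuracy bounds for prototype classifiers.** The model, the margin and the four moments in $\rho_1$ come from Cao et al. (2020). Hou & Sato (2022) extend their Chebyshev argument to non-Gaussian classes with unequal covariances. Galanti et al. (2023) and Luthra et al. (2026) bound pairwise errors by variances normalized by class distances. These works allow more general classes than Theorem 5 does. Within the common Gaussian model, the pairwise term in the main bound of Luthra et al. is at least $v/D^2$, while (3) applied to one pair gives error at most $v/(2(D^2+v))$.

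**Beating chance.** The closest precursor of Lemma 1 is due to Bleakley & Ramdas (2026). They prove that, with one example per class, the nearest-neighbour rule beats chance for two Gaussian classes with distinct means and a common positive-definite covariance. Their proof compares noncentral Gaussian norms stochastically, and Lemma 3 is a quantitative form of such a comparison. They also show that the rule can be worse than chance for general distributions, so some assumption on the noise is necessary. We are not aware of an earlier proof for general $N$.

**Normal approximation of the margin.** Error probabilities of estimated Gaussian discriminants have been studied since at least John (1961), and the factorization at the start of the proof of Lemma 3 is classical. Normal approximations of the form $\Phi(D/\sqrt v)$ appear in the study of the Euclidean distance rule (Watanabe et al., 2014) and in the few-shot theory of Sorscher et al. (2022). Proposition 2(d) shows that this approximation is not a lower bound on accuracy, and Lemma 4 supplies a correction that makes it one. Exponential tail bounds for Gaussian quadratic forms are standard (Laurent & Massart, 2000), but become trivial as the signal vanishes. Bounds in terms of $\Phi$ are known for several exponential families (Harremoës, 2016).

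**Couplings and many-class accuracy.** Rounding to a grid with random spacing and offset is the layered multishift coupling of Wilson (2000). The representation of $N$-way accuracy as an $(N-1)$-th moment is used by Zheng et al. (2018), and it implies the Jensen bound in Table 1. Our addition is that Wilson's coupling forces the variable in that representation to dominate a uniform variable.

## 6 Conclusion and future work

Under the assumptions of Cao et al., the accuracy of a ProtoNet has a lower bound that stays above chance for all numbers of ways and shots. It uses the same four moments as their theorem and at least halves their error bound.

Two questions remain. The best exponent of the form $\theta N$ in Lemma 2 for large $N$ has $\theta$ between $1/4$ and $1/2$. Our example for $1/4$ uses many shots, so a better dependence on $N$ may hold for small $k$. Also, Lemmas 1 and 2 allow non-Gaussian noise, and we do not know whether a comparable moment bound holds in that generality.

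## A Appendix

### A.1 Derivation details for $N$ ways

**Proof of Lemma 1.** Work in the basis of the boxes.

*Queries.* Draw $(G_l)$ from the mixing law, and draw independent uniform variables $U_l$ on $[0,1]$. If $G_l>0$, let $\pi_l(t)$ be the point of the grid $2G_l(\mathbb Z+U_l)$ nearest to $t$, with ties broken downward. If $G_l=0$, let $\pi_l(t)=t$. Apply these maps coordinatewise to define $\pi:\mathbb R^E\to\mathbb R^E$.

For fixed $\mu$ and given $(G_l)$, the vector $\pi(\mu)-\mu$ is uniform on the box. Hence $\pi(\mu_i)$ has the law of an embedded query of class $i$. Since we round to the nearest grid point,
$$|\pi(\mu_j)_l-\mu_{j,l}|\le|\pi(\mu_i)_l-\mu_{j,l}|\qquad\text{for all }i,j,l.\tag{4}$$

*Prototypes.* Let $e$ be the average of $k$ independent noise vectors. For $y\in\mathbb R^E$, let $F_y$ be the distribution function of $\|y-e\|^2$.

Given the $k$ boxes that generate $e$, its coordinates are independent. Each is an average of independent centred uniform variables, so it is either zero or has a symmetric log-concave density. Thus $\Pr(|y_l-e_l|\le r)$ is nonincreasing in $|y_l|$. Summing the independent squared coordinates and then averaging over the boxes gives
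$$|y_l|\le|y'_l|\ \text{ for all } l\quad\Longrightarrow\quad F_y\ge F_{y'}.\tag{5}$$
Given the boxes, at least one coordinate has a density. Hence every $F_y$ is continuous.

*The matrix.* Draw independent uniform variables $T_1,\dots,T_N$ on $(0,1)$, independently of $\pi$, and set
$$Q_{ij}=F^{-1}_{\pi(\mu_i)-\mu_j}(T_j),\tag{6}$$
where $F^{-1}$ denotes the quantile function.

In an actual episode, given an embedded query $x$, the squared distances to the prototypes are independent with distribution functions $F_{x-\mu_j}$. This proves property 1. Inequalities (4) and (5) give $Q_{ij}\ge Q_{jj}$. Given $\pi$, the diagonal entries are independent and have no atoms, so they are distinct. This proves property 2.

Finally, $Q_{ij}\le Q_{ii}$ implies $Q_{jj}\le Q_{ii}$. If $Q_{ii}$ is among the $m$ smallest diagonal entries, it is therefore among the $m$ smallest entries of row $i$. At least $m$ rows have this property. Taking expectations and dividing by $N$ proves the last claim. ∎

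**Proof of Lemma 2.** Use construction (6) with random class means, drawn independently of $\pi$ and the $T_j$. Let $\mathcal F$ be generated by $(\pi,\mu_1,T_1)$, and define
$$X=\Pr(Q_{12}>Q_{11}\mid\mathcal F),\qquad Y=\Pr(Q_{22}>Q_{11}\mid\mathcal F).$$
Given $\mathcal F$, the entries $Q_{12},\dots,Q_{1N}$ are independent and identically distributed. Since the classes are exchangeable,
$$R_N=\mathbb E[X^{N-1}].$$
Lemma 1 gives $X\ge Y$. Given $\pi$, the variables $Q_{11}$ and $Q_{22}$ are independent with the same atomless law, so $Y$ is uniform on $[0,1]$. In particular, $R_2=\mathbb EX\ge\frac12$.

Put $s=\sqrt{2R_2-1}$ and $X_*=\max\{Y,s\}$. Then $\mathbb EX_*=(1+s^2)/2=\mathbb EX$. The case $N=2$ is an identity, so let $n=N-1\ge2$. We have
$$X^n\ge X_*^n+nX_*^{n-1}(X-X_*)\ge X_*^n+ns^{n-1}(X-X_*).$$
The first inequality is convexity. The second is an equality when $X_*=s$, and otherwise holds because $X\ge Y=X_*>s$. Taking expectations gives
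$$R_N\ge\mathbb E[X_*^{N-1}]=s^N+\int_s^1y^{N-1}\,dy=\frac1N+\Big(1-\frac1N\Big)s^N.\qquad∎$$

### A.2 Derivation details for two ways

Write $H(x)=\Phi'(x)/\Phi(-x)$. We use the log-concavity of $\Phi$ and the inequality $H(x)\le(x+\sqrt{x^2+4})/2$ for $x\ge0$ (Birnbaum, 1942). The latter implies
$$H(x)\le\sqrt{x^2+2}\qquad(x\ge0).\tag{7}$$

**Proof of Proposition 1.** For $0\le y\le0.8$, concavity and $\Phi(0.8)>0.788$ give
$$2\Phi(y)-1\ge0.72\,y\ge\frac y{\sqrt2}\ge\frac{y^2}{y^2+1/2}.$$
For $y\ge0.8$, the claim is equivalent to $g(y)\le0$, where
$$g(y)=\log(1+2y^2)+\log(2\Phi(-y)).$$
Both summands are concave on this range. The values $\Phi(-1)=0.15865\ldots$ and $\Phi'(1)=0.24197\ldots$ give $g(1)<-0.049$ and $-0.2<g'(1)<0$. The tangent at $1$ therefore gives $g(y)<-0.049+0.04<0$. ∎

**Proof of Lemma 3.** We have $\alpha=U^TV$, where $U=p_a-p_b$ and $V=2\phi(\mathbf x)-p_a-p_b$. These vectors are jointly Gaussian and uncorrelated, hence independent, and
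$$U\sim\mathcal N(\delta,(\kappa-2)\Sigma_c),\qquad V\sim\mathcal N(\delta,(\kappa+2)\Sigma_c).$$
Work in an eigenbasis of $\Sigma_c$, with eigenvalues $\lambda_l$, and put $\gamma_l=\beta\lambda_l\le\gamma$. Integrating first over $V$ and then over $U$ gives, for $|t|<1/\gamma$,
$$\log\mathbb Ee^{-t\alpha}=\sum_l\Big[\delta_l^2\,\frac{\kappa\lambda_lt^2-t}{1-\gamma_l^2t^2}-\frac12\log(1-\gamma_l^2t^2)\Big].\tag{8}$$
With $h_l^2=2(\kappa-\beta)\lambda_l\delta_l^2$, the right side equals
$$-\sum_l\frac{\delta_l^2\,t}{1+\gamma_lt}+\sum_l\Big[\frac{h_l^2t^2}{2(1-\gamma_l^2t^2)}-\frac12\log(1-\gamma_l^2t^2)\Big].\tag{9}$$

Let $(J_\theta)_{\theta\ge0}$ be a sum of independent processes, one for each $l$. If $\gamma_l>0$, the $l$-th process is compound Poisson, with rate $\delta_l^2/\gamma_l$ and exponential jumps of mean $\gamma_l$. If $\gamma_l=0$, it is the drift $\delta_l^2\theta$. Set
$$J=J_1,\qquad W=\sum_l(h_l+\gamma_lZ_l)^2,$$
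where $Z,Z_1,\dots,Z_E$ are independent standard normal variables, independent of the process.

The first term of (9) is $\log\mathbb Ee^{-tJ}$. The second is $\log\mathbb Ee^{t^2W/2}=\log\mathbb Ee^{-t\sqrt WZ}$. Thus $\alpha$ and $J+\sqrt WZ$ have the same moment generating function near zero, and hence the same law. Finally,
$$\mathbb EJ=\sum_l\delta_l^2,\qquad\mathrm{Var}(J)=2\sum_l\gamma_l\delta_l^2,\qquad\mathbb EW=\sum_l(h_l^2+\gamma_l^2),$$
which are the stated moments. ∎

**Proof of Lemma 4.** If $D=0$, both sides equal $\frac12$. Assume $D>0$, and write $\nu=\mathrm{Var}(J)=2\sum_l\gamma_l\delta_l^2$. By Lemma 3, the error is $\mathbb E\Phi(-J/\sqrt W)$. We average over $J$ and then over $W$.

*Step 1: averaging over $J$.* We claim that, for every $\sigma>0$,
$$\mathbb E\,\Phi(-J/\sigma)\le\Phi\Big(-\frac D{\sqrt{\sigma^2+\nu+2\gamma^2}}\Big).\tag{10}$$
For $x\ge0$ and $0\le\theta\le1$, define
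$$w=\sigma^2+\nu\theta,\qquad\bar w=w+2\gamma^2,\qquad y=\frac x{\sqrt w}+\frac{D\theta}{\sqrt{\bar w}},\qquad f(x,\theta)=\Phi(-y).$$
Using $w\le\bar w$, and then $1-u\le1/(1+u)$ for $u\ge0$, we obtain
$$\partial_\theta y\le\frac D{\sqrt{\bar w}}-\frac{\nu y}{2\bar w}=\sum_l\frac{\delta_l^2}{\sqrt{\bar w}}\Big(1-\frac{\gamma_ly}{\sqrt{\bar w}}\Big)\le\sum_l\frac{\delta_l^2}{\sqrt{\bar w}+\gamma_ly}.\tag{11}$$
After an integration by parts, the generator of $(J_\theta)$ is
$$\mathcal Lf(x,\theta)=\sum_l\delta_l^2\int_0^\infty e^{-u}\,\partial_xf(x+\gamma_lu,\theta)\,du.$$
For $\gamma_l>0$, the identity $\int_0^\infty e^{-rt-t^2/2}dt=1/H(r)$ and (7) give
$$
\begin{aligned}
-\int_0^\infty e^{-u}\,\partial_xf(x+\gamma_lu,\theta)\,du&=\frac{\Phi'(y)}{\gamma_l\,H(y+\sqrt w/\gamma_l)}\\
&\ge\frac{\Phi'(y)}{\sqrt{(\sqrt w+\gamma_ly)^2+2\gamma_l^2}}\ \ge\ \frac{\Phi'(y)}{\sqrt{\bar w}+\gamma_ly}.
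\end{aligned}
$$
For $\gamma_l=0$, the left side is $\Phi'(y)/\sqrt w$, so the final bound still holds. Comparing with (11) shows that
$$\mathcal Lf\le-\Phi'(y)\,\partial_\theta y=\partial_\theta f.$$
The function $f$ and its first derivatives are bounded and continuous. By Dynkin's formula, $\theta\mapsto\mathbb Ef(J_\theta,1-\theta)$ is nonincreasing. Hence $\mathbb Ef(J,0)\le f(0,1)$, which is (10).

*Step 2: averaging over $W$.* Put $M=W+\nu+2\gamma^2$ and $w_0=v+\gamma D+2\gamma^2$. Then $\mathbb EM=w_0-\gamma D$ and $z=D/\sqrt{w_0}$. By (10), the error is at most $\mathbb E\Phi(-D/\sqrt M)$.

The function $u\mapsto\log\Phi(-D/\sqrt u)$ is concave, since $\log\Phi$ is increasing and concave and $-D/\sqrt u$ is concave. Its derivative at $w_0$ is $t=zH(z)/(2w_0)$. Therefore
$$\mathbb E\,\Phi(-D/\sqrt M)\le\Phi(-z)\,\mathbb Ee^{t(M-w_0)}.\tag{12}$$
Since $z^2\le D/\gamma$, inequality (7) gives $\gamma H(z)\le\sqrt{\gamma D+2\gamma^2}\le\sqrt{w_0}$. Hence $2t\gamma^2\le\gamma D/w_0<1$. Using $-\log(1-u)\le u/(1-u)$,
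$$
\begin{aligned}
\log\mathbb Ee^{tM}&=t(\nu+2\gamma^2)+\sum_l\Big[\frac{th_l^2}{1-2t\gamma_l^2}-\frac12\log(1-2t\gamma_l^2)\Big]\\
&\le\frac{t\,\mathbb EM}{1-2t\gamma^2}\le tw_0.
\end{aligned}
$$
The right side of (12) is thus at most $\Phi(-z)$. ∎

### A.3 Derivation details for sharpness

**Proof of Proposition 2(a).** Let $\tau$ be uniform on $m$ equidistant means. Take $\Sigma_c=\sigma^2I$ and let $\sigma\to0$. Then $\rho_1\to(\mathbb ED)^2/\mathbb E[D^2]=1-1/m$.

In the limit, a query can be confused only with other draws of its own class, and each such draw is equally likely to be predicted. Thus $NR_N$ tends to the expected number of distinct classes in an episode:
$$R_N\to\frac mN\Big(1-\Big(1-\frac1m\Big)^N\Big).$$
For $N=2$, this is $1-1/(2m)$. Expanding this expression and (2) in powers of $1/m$ gives the remaining claim. ∎

**Proof of Proposition 2(b).** Let $f_1,\dots,f_m,g_1,\dots,g_m$ be orthonormal, and let $j$ be uniform on $\{1,\dots,m\}$. With probability $1-p$, a class is *ordinary* and has mean $f_j/\sqrt2$. With probability $p$, it is *central* and has mean $\eta g_j$. Let $\Sigma_c$ be $1/(4\eta^2)$ times the projection onto the span of the $g_j$.

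Fix $p$ and $N$. Take the limits $k\to\infty$, $\eta\to0$ and $m\to\infty$, in that order. Repeated means occur in an episode with probability $O(N^2/m)$ and do not affect the limits.

As $k\to\infty$, each prototype tends to its class mean. For a query $\mu_a+\xi$, the squared distance to $\mu_b$ is
$$\|\mu_a-\mu_b\|^2-2\xi^T\mu_b$$
plus a term that does not depend on $b$. The variable $-2\xi^T\mu_b$ is zero for ordinary classes. For distinct central classes, these variables are independent and standard normal. The limiting squared distances are $1$ between ordinary classes, $\frac12$ between the two types, and $0$ between central classes.

Put $r=\Phi(-\frac12)=0.3085\ldots$. In the limit, each competitor beats the true class of an ordinary query independently, with probability $pr$. A central query is correct only if its class has the smallest normal variable among the central classes of the episode. By exchangeability, the probability that the query is central and has this property is at most $1/N$. Hence, in the limit,
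$$R_N\le\frac1N+(1-pr)^{N-1}.\tag{13}$$

The same limits give $\mathbb ED\to1-p$, $\mathbb E[D^2]\to(1-p)^2+p(1-p)/2$, $\mathrm{Tr}(\Sigma\Sigma_c)\to p/4$ and $\beta^2\,\mathrm{Tr}(\Sigma_c^2)\to0$. For the three kinds of pairs, $z$ tends to $\infty$, $\frac12$ and $0$, respectively. Therefore
$$\rho_1\to\frac{(1-p)^2}{(1-p)^2+p(1-p)/2+p}=1-\tfrac32p+O(p^2),\qquad\rho_2\to1-4p(1-p)r-p^2.$$
In both cases of the proposition, the limit of $\rho^\theta$ exceeds $1-pr$ when $p$ is small enough. For such $p$ and large $N$, the modified bound contradicts (13). ∎

**Proof of Proposition 2(c).** Let $\Sigma_c$ be $1/(\beta\sqrt n)$ times a projection of rank $n$. Let $\tau$ be uniform on $m$ points in its kernel, with all squared distances equal to $0.9$. Then $\beta^2\,\mathrm{Tr}(\Sigma_c^2)=1$ and $\mathrm{Tr}(\Sigma\Sigma_c)=0$.

For distinct classes, $J=0.9$, and $W\to1$ in probability as $n\to\infty$. As $m,n\to\infty$,
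$$2R_2-1\to2\Phi(0.9)-1<0.632.$$
The modified ratio tends to $0.81/(0.81+0.47)>0.632$, so the modified bound fails at $N=2$. ∎

**Proof of Proposition 2(d).** Choose $\Sigma_c$ so that $\gamma_1=1$ and $n$ further values $\gamma_l$ equal $\sigma/\sqrt n\le1$. Let $\delta$ lie along the first eigenvector.

Fourier inversion gives
$$\Pr(\alpha>0\mid a,b)-\tfrac12=\frac1\pi\int_0^\infty\frac{\operatorname{Im}\mathbb Ee^{iy\alpha}}{y}\,dy.$$
Substitute $t=-iy$ in (8). By dominated convergence,
$$\lim_{D\to0}\frac{\Pr(\alpha>0\mid a,b)-\frac12}{D}=\frac1\pi\int_0^\infty(1+y^2)^{-3/2}\Big(1+\frac{\sigma^2y^2}n\Big)^{-n/2}dy.$$
As $n\to\infty$, the last factor tends to $e^{-\sigma^2y^2/2}$. For large $\sigma$, the resulting expression equals
$$\frac1{\sqrt{2\pi}\,\sigma}\Big(1-\frac3{2\sigma^2}+O(\sigma^{-4})\Big).$$
With $\theta\gamma^2$ in place of $2\gamma^2$, Lemma 4 would require it to be at least
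$$\frac1{\sqrt{2\pi(\sigma^2+1+\theta)}}=\frac1{\sqrt{2\pi}\,\sigma}\Big(1-\frac{1+\theta}{2\sigma^2}+O(\sigma^{-4})\Big).$$
Letting $\sigma\to\infty$ forces $\theta\ge2$. ∎
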